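\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}

\title{On a Barvinok--Pataki bound at finite temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As $n\to\infty$, the free energy of the $n$-vector model on $k$ sites is
given by a log-determinant regularization of the Goemans--Williamson
semidefinite program. We ask how far the free energy at finite $n$ can fall
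below this prediction, in the worst case over all interactions and
temperatures. We find three regimes, each described up to logarithmic factors.
Below the Barvinok--Pataki rank $n\approx\sqrt{2k}$ the deficit is infinite.
For $\sqrt k\ll n\ll k$ it is of order $k^{3/2}/n$. For $n\gg k$ it is exactly
zero, so the semidefinite program is a lower bound. Consequently, slightly
above the Barvinok--Pataki rank, every positive definite correlation matrix is
the exact mean of a random correlation matrix of rank at most $n$ with nearly
the Gaussian entropy. The main tool is a martingale that tracks an intersection
of quadrics. The matching examples come from mutually unbiased bases.
\end{abstract}

\section{Introduction}\label{sec:intro}

A configuration of the $n$-vector model on $k$ sites is a matrix
$X=[x_1,\dots,x_k]$ whose columns are unit vectors in $\R^n$. Let $\sigma$ be
the uniform probability measure on configurations. Given a symmetric matrix
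$A\in\R^{k\times k}$ and an inverse temperature $\beta>0$, the model $p$ and
its normalized free energy are
\begin{equation}\label{eq:model}
 dp=e^{\beta n\tr(AX^\top X)-Q_n(\beta)}\,d\sigma,\qquad
 Q_n(\beta)=\ln\int e^{\beta n\tr(AX^\top X)}\,d\sigma .
\end{equation}

The limit $n\to\infty$ is classical for lattice interactions
\cite{Stanley,Pastur}. Tang, Khoo and Ying \cite{TKY} solved it for arbitrary
$A$. They proved that $Q_n(\beta)=nq^\star_\beta+O(1)$, where
\begin{equation}\label{eq:sdp}
 q^\star_\beta=\max\Big\{\beta\tr(AS)+\tfrac12\ln\det S\;:\;
 S\succ0,\ S_{11}=\dots=S_{kk}=1\Big\}
\end{equation}
is a regularized Goemans--Williamson semidefinite program (SDP). The remainder
depends on $k$, $A$ and $\beta$. Their proof rests on the density of
$X^\top X$, as do the later variance bounds for $n>k+1$ in
\cite[Section 7.5]{JHL}. No such density exists when $n<k$.

We ask about the sign of the remainder. The unregularized SDP is a relaxation,
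so one might expect $nq^\star_\beta$ to be an upper bound. It is not: for two
coupled sites and fixed large $n$, the remainder tends to $+\infty$ with
$\beta$ (see Theorem~\ref{thm:lower}). A bound that is uniform in the
temperature has to go the other way. We therefore study the \emph{deficit}
\[
 \Delta(n,k)=\sup_{A,\beta}\big(nq^\star_\beta-Q_n(\beta)\big)\in[0,\infty].
\]

One motivation is to measure how much over-parameterization is needed. At zero
temperature, Barvinok \cite{Barvinok} and Pataki \cite{Pataki} showed that
spins of dimension
\[
 r_k=\max\{r: r(r+1)/2\le k\}\approx\sqrt{2k}
\]
already attain the value of the SDP. Their theorem produces one configuration.
A bound on $\Delta(n,k)$ says that there are as many good configurations as the
log-determinant predicts, at every temperature. The usual rounding, which
normalizes the columns of a Gaussian matrix, distorts the correlations and so
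loses a term proportional to $\beta$. The approximate maximum entropy principle
of Li and Risteski \cite{LR} also distorts the correlations.

As we shall see, the problem is to bound from below the density of $k$ Gaussian
quadratic forms at their mean. The closest results that we know use Fourier
inversion. Katsevich \cite{Katsevich} justifies the saddlepoint approximation
for sums of $n$ independent vectors in $\R^k$ when $n\gg k^2$, under regularity
assumptions. Barvinok and Rudelson \cite{BR} show that the inversion integral
for quadratic forms is nonzero under a condition which here reads
$n\ge Ck\|M\|$, for a matrix $M$ with $1\le\|M\|\le k$ defined in
Section~\ref{sec:background}. An analogous Gaussian formula for volumes of
polytopes is due to Barvinok and Hartigan \cite{BH}. Our bound makes no
assumption on the interaction and holds down to $n=k^{1/2+o(1)}$.

\subsection{Main contributions}

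Throughout, $k\ge2$ and $\ell=\ln n$. Statements involving $\ell$ assume
$n\ge2$. The letters $c,C$ denote positive absolute constants that may change
from line to line. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and
$\circ$ for the entrywise product. A correlation matrix is a positive
semidefinite matrix with unit diagonal.

\paragraph{Size of the deficit}
The first statement answers our question up to logarithmic factors.

\begin{thm}\label{thm:deficit}
The following statements hold.
\begin{enumerate}[(i)]
\item If $n<r_k$, then $\Delta(n,k)=\infty$. If $n\ge2r_k$, then
 $\Delta(n,k)<\infty$.
\item If $n\ge C\sqrt k\,\ell^3$, then $\Delta(n,k)\le C\ell^4\,k^{3/2}/n$.
\item If $C\sqrt k\le n\le ck/\ln k$, then $\Delta(n,k)\ge c\,k^{3/2}/n$.
\item If $n\ge Ck\ell^3$, then $\Delta(n,k)=0$.
\end{enumerate}
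\end{thm}

The second transition is abrupt. The deficit is still at least
$c\sqrt k\ln k$ when $n\approx ck/\ln k$, and it vanishes after $n$ grows by a
polylogarithmic factor.

\paragraph{Lower bound on the free energy}
Parts (ii) and (iv) follow from a stronger inequality. For a positive definite
correlation matrix $S$, put
\[
 g(S)=-\ln\det(S\circ S).
\]
Hadamard's inequality gives $g(S)\ge0$.

\begin{thm}\label{thm:lower}
Let $S^\star_\beta$ be the maximizer in \eqref{eq:sdp}. If
$n\ge C\sqrt k\,\ell^3$, then for all $A$ and $\beta$,
\[
 Q_n(\beta)\ \ge\ nq^\star_\beta+\tfrac14\,g(S^\star_\beta)
 -C\ell^4\,\frac{k^{3/2}}{n}.
\]
If $n\ge Ck\ell^3$, the inequality holds without the last term.
\end{thm}

\paragraph{Correlation functions and entropy}
The dual statement is an entropic form of the Barvinok--Pataki theorem. Note
that $-\frac n2\ln\det S$ is the relative entropy of $n$ independent samples of
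$N(0,S)$ with respect to $n$ samples of $N(0,I)$.

\begin{thm}\label{thm:entropy}
Suppose that $\Delta(n,k)<\infty$. For every positive definite correlation
matrix $S$ there is a model $p$ of the form \eqref{eq:model} with
\[
 \E_p[X^\top X]=S,\qquad
 \mathrm{KL}(p\,\|\,\sigma)\le-\tfrac n2\ln\det S+\Delta(n,k).
\]
No smaller constant works for all $S$, even if $p$ may be an arbitrary
probability measure on configurations.
\end{thm}

\subsection{Outline}
Section~\ref{sec:background} expresses the remainder as a density and collects
the tools that we quote. Section~\ref{sec:lower} proves
Theorem~\ref{thm:lower}. Section~\ref{sec:deficit} gives the extremal examples
and proves Theorems~\ref{thm:deficit} and~\ref{thm:entropy}.
Section~\ref{sec:discussion} lists what remains open.

\section{Background on Wishart densities}\label{sec:background}

Let $G\in\R^{n\times k}$ have independent standard Gaussian entries, and let
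$W=G^\top G$. Subspaces of symmetric matrices carry the Lebesgue measure of the
Frobenius norm. Given such a subspace $\cL$ with orthonormal basis $(B_i)$, let
$\Pi_\cL$ be the orthogonal projection onto it. Following \cite{BR}, put
$M(\cL)=\sum_iB_i^2$. This matrix does not depend on the basis, has trace
$\dim\cL$, and increases with $\cL$ in the semidefinite order.

\paragraph{The Wishart density at its mean}
For $r\le n$, let $w_r$ be the density at $nI_r$ of an $r\times r$ Wishart
matrix with $n$ degrees of freedom. Thus
\[
 w_r=\frac{n^{r(n-r-1)/2}e^{-nr/2}}
 {2^{nr/2}(2\pi)^{r(r-1)/4}\prod_{j=0}^{r-1}\Gamma(\frac{n-j}2)} .
\]
Stirling's formula gives, with $0<\vartheta_j<1/(6(n-j))$,
\begin{equation}\label{eq:wishart}
 \ln w_r=-\frac{r(r+1)}4\ln(4\pi n)
 -\frac12\sum_{j=0}^{r-1}\Big[(n-j-1)\ln\Big(1-\frac jn\Big)+j\Big]
 -\sum_{j=0}^{r-1}\vartheta_j .
\end{equation}

\paragraph{The remainder as a density}
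Let $S$ be a positive definite correlation matrix. The columns $v_1,\dots,v_k$
of $S^{1/2}$ are unit vectors. The matrices $v_iv_i^\top$ have Gram matrix
$S\circ S\succ0$, so they span a space $\cL_S$ of dimension $k$. Let $f_S$ be
the density of $(|Gv_i|^2)_{i\le k}$, and let $\varphi_S$ be the density of
$\Pi_{\cL_S}(W-nI)$.

\begin{prop}\label{prop:identity}
The densities $f_S$ and $\varphi_S$ are continuous at $n\one$ and $0$,
respectively. If $S=S^\star_\beta$, then
\begin{equation}\label{eq:identity}
 e^{Q_n(\beta)-nq^\star_\beta}=\rho(S):=\frac{f_S(n\one)}{w_1^k}
 =e^{g(S)/2}\,\frac{\varphi_S(0)}{w_1^k}.
\end{equation}
Every positive definite correlation matrix is $S^\star_\beta$ for some $A$ and
$\beta$.
\end{prop}

\begin{proof}
The law of $GS^{1/2}$ has density
$(\det S)^{-n/2}\exp(-\frac12\langle S^{-1}-I,x^\top x\rangle)$ with respect to
the law of $G$. Polar coordinates in each column give the continuity, and
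\[
 \rho(S)=(\det S)^{-n/2}\int
 \exp\big(-\tfrac n2\langle S^{-1}-I,X^\top X\rangle\big)\,d\sigma .
\]
The matrix $S$ maximizes \eqref{eq:sdp} exactly when $S^{-1}+2\beta A$ is
diagonal. This proves the last claim. It also gives
$\langle S^{-1}+2\beta A,X^\top X-S\rangle=0$, that is,
$\langle S^{-1}-I,X^\top X\rangle=2\beta\langle A,S-X^\top X\rangle$.
The first equality follows. The second is a linear change of variables.
\end{proof}

\paragraph{Quoted tools}
We use the following standard facts.

\begin{prop}\label{prop:tools}
\leavevmode
\begin{enumerate}[(a)]
\item \textup{(\cite{Barvinok,Pataki})} If $k$ affine equations have a positive
semidefinite solution, they have one of rank at most $r_k$.
\item \textup{(\cite{Lehec})} If $\omega$ is a standard Brownian motion and $u$
is progressively measurable, then
$\mathrm{KL}(\omega_\tau+\int_0^\tau u_t\,dt\,\|\,\omega_\tau)
\le\frac12\E\int_0^\tau|u_t|^2dt$.
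\item Let $N_t$ be an $a\times b$ matrix of It\^o integrals with $N_0=0$,
$dN\,dN^\top\preceq vI\,dt$ and $dN^\top dN\preceq vI\,dt$. Then
$\mathbb P(\sup_{t\le1}\|N_t\|\ge x)\le(a+b)e^{-x^2/2v}$.
\item \textup{(\cite{Ledoux}, \cite[Theorem 2.1]{BG})} Let a probability measure
on a convex set have density $e^{-\Psi}$ with $\nabla^2\Psi\succeq aI$. Then
$\mathbb P(|\Phi-\E\Phi|>x)\le2e^{-ax^2/2}$ for $1$-Lipschitz $\Phi$, and
$\E e^{\Phi-\E\Phi}\le\E e^{|\nabla\Phi|^2/a}$ for smooth $\Phi$.
\end{enumerate}
\end{prop}

Part (c) is the usual matrix Laplace transform bound \cite{Tropp} in continuous
time. Replace $N$ by its symmetric dilation. The second derivative of $\tr e^N$
in a direction $H$ is at most $\tr(e^NH^2)$, so
$e^{-\theta^2vt/2}\tr e^{\theta N_t}$ is a supermartingale. Now take
$\theta=x/v$.

\section{Free energy above the Barvinok--Pataki rank}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. Fix $S$, and write $\cL=\cL_S$,
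$M=M(\cL)$ and $g=g(S)$. By enlarging the constants in the hypotheses, we may
assume that $n$ exceeds any given absolute constant.

The idea is that $\varphi_S(0)$ is not much smaller than its Gaussian
prediction $(4\pi n)^{-k/2}$ when $\|M\|$ is small. Directions in which $M$ is
large are frozen at some cost, and the factor $e^{g/2}$ in \eqref{eq:identity}
pays for them. For a proper subspace $V\subset\R^k$, let $\Sym(V)$ be the space
of symmetric matrices with range in $V$. Define
\[
 \cL_V=\cL+\Sym(V),\qquad
 \hM_V=I+\text{the compression of $M(\cL_V)$ to $V^\perp$}.
\]
The orthogonal complement of $\Sym(V)$ in $\cL_V$ has dimension at most $k$, so
$\tr\hM_V\le2k$. We need three intermediate results.

\begin{prop}\label{prop:density}
Suppose that $k\le n^2$, $d=\dim V\le n/2$ and $n\ge C\|\hM_V\|\ell^2$. Then
\[
 \ln\varphi_S(0)\ge-\frac k2\ln(4\pi n)-Cd^2\ell
 -C\ell^3\,\frac{\tr\hM_V^2}{n}.
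\]
\end{prop}

\begin{prop}\label{prop:geometry}
One has $\tr(I+M)^2\le Ck(1+g)$. Moreover, for $n\ge C$ there is a subspace $V$
of dimension $d\le\sqrt k$ with $\|\hM_V\|\le1+\sqrt k\,\ell$ and
$d^2\ell^2\le Cg$.
\end{prop}

\begin{prop}\label{prop:small}
There is an absolute constant $g_0>0$ such that $\rho(S)\ge e^{g/4}$ whenever
$g\le g_0$ and $n\ge Ck\ell$.
\end{prop}

We first deduce the theorem from them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $S=S^\star_\beta$. Since $w_1\le(4\pi n)^{-1/2}$,
Propositions~\ref{prop:identity} and~\ref{prop:density} give
\[
 Q_n(\beta)-nq^\star_\beta\ge g/2-Cd^2\ell-C\ell^3\tr\hM_V^2/n .
\]
For the subspace of Proposition~\ref{prop:geometry}, one has
$Cd^2\ell\le g/4$ and $\tr\hM_V^2\le2k(1+\sqrt k\,\ell)$. This proves the first
claim.

Now let $n\ge C'k\ell^3$. Since $\|M\|\le k$, we may take $V=\{0\}$. The lower
bound becomes $g/2-C(1+g)/C'$. For large $C'$, this is at least $g/4$ whenever
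$g\ge g_0$. Proposition~\ref{prop:small} covers $g\le g_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:density}}

We construct a martingale that ends very close to the constraint manifold, and
we bound its entropy. Projected Brownian motions appear in discrepancy theory
\cite{LM}, and Klartag \cite{Klartag} used a martingale on a complex variety to
bound its Gaussian volume. The drift that turns a martingale into an entropy
bound is taken from Eldan, Mikulincer and Zhai \cite[Lemma 2]{EMZ}. We add two
devices. A matrix $K$ reshapes the noise so that no It\^o drift arises. An
auxiliary martingale $Z$ repays part of each constraint violation through the
future covariance, which avoids the loss of a factor $2^{-k/2}$.

Write $\hM=\hM_V$, $\lambda=\|\hM\|$, $\Theta=\tr\hM^2$, $\eta=n^{-20}$ and
$\tau=1-\eta$.

\paragraph{Step 1: conditioning on the frozen columns}
Choose coordinates adapted to $V\oplus V^\perp$, and write $G=[U,X]$
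accordingly. In this proof $X$ denotes an $n\times(k-d)$ matrix. The orthogonal
complement of $\Sym(V)$ in $\cL_V$ has a basis
$\big(\begin{smallmatrix}0&b_i\\b_i^\top&c_i\end{smallmatrix}\big)$,
$1\le i\le m$, with $m\le k$. By simultaneous diagonalization we may assume that
\[
 \langle c_i,c_j\rangle=s_i\delta_{ij},\qquad
 \langle b_i,b_j\rangle=(1-s_i)\delta_{ij},\qquad 0\le s_i\le1 .
\]
The basis is orthogonal with squared norms $2-s_i$. Hence
$\sum_i(b_i^\top b_i+c_i^2)\preceq2\hM$ and $m\le2\Theta$. Put
$\Sigma=\diag(s_i)$ and
\[
 F_U(X)=\Big(\langle Ub_i,X\rangle+\tfrac12\langle c_i,X^\top X-nI\rangle
 \Big)_{i\le m}.
\]
Let $\nu$ be the surface measure on the regular part of $\{F_U=y\}$, divided by
the Jacobian of $F_U$. Let $\gamma_t$ be the density of $N(0,tI)$. By the coarea
formula, $\int\gamma_1\,d\nu$ is a lower bound for the conditional density of
$F_U(X)$ at almost every $y$. We claim that
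\begin{equation}\label{eq:claim}
 \ln\int\gamma_1\,d\nu\ge-\frac12\sum_{i=1}^m\ln\big(\pi n(2-s_i)\big)
 -\frac{C\ell^3\Theta}{n}
 \qquad\text{if }\ \|U^\top U-nI\|_F\le\eta,\ |y|\le\eta .
\end{equation}

Assume the claim. The orthonormal coordinates of $\Pi_{\cL_V}(W-nI)$ are those
of $U^\top U-nI$, together with the numbers $2F_U(X)_i/\sqrt{2-s_i}$. By
\eqref{eq:wishart} and the formula for the Wishart density, the density of
$U^\top U$ is at least $n^{-Cd^2}$ within distance $\eta$ of $nI$. So the
density of $\Pi_{\cL_V}(W-nI)$ is at least
$n^{-Cd^2}(4\pi n)^{-m/2}e^{-C\ell^3\Theta/n}$ on the ball of radius $\eta$.
Integrate over the ball of radius $\eta/2$ in $\cL_V\cap\cL^\perp$. This space
has dimension at most $d^2$, so the ball has volume at least $n^{-Cd^2}$. Since
$m\le k$ and $\varphi_S$ is continuous at $0$, the proposition follows.
Steps 2--5 prove \eqref{eq:claim}.

\paragraph{Step 2: the martingale}
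Choose $U_0$ with $U_0^\top U_0=nI$ and $\|U-U_0\|_F\le\eta$. Identify
$\R^{n\times(k-d)}$ with $\R^n\otimes\R^{k-d}$, and let $\tr_n$ be the partial
trace over $\R^n$. For a symmetric matrix $K$ of order $k-d$, write
$\bK=I_n\otimes K$, and similarly for other letters. If $dX$ has covariance
$\mathcal O\,dt$, then $dX^\top dX=\tr_n\mathcal O\,dt$.

A state consists of $t\le\tau$, a matrix $X$, and a symmetric matrix $Z$ of
order $k-d$. Let $J_i=U_0b_i+Xc_i$. Let $J:\R^m\to\R^{n\times(k-d)}$ send $e_i$
to $J_i$, and put
\[
 \Gamma=J^*J,\quad H=\Gamma+\tfrac n2(1-t)\Sigma,\quad P=JH^{-1}J^*,\quad
 \mu=\tr_nP,\quad Y=(1-t)Z .
\]
Let $\bar\Gamma=n(I-(1-t)\Sigma)$. A bar on a function of $\Gamma$ means that it
is evaluated at $\bar\Gamma$. We work in the region
\begin{equation}\label{eq:good}
 \|\Gamma-\bar\Gamma\|\le\frac n4,\qquad \|Y\|\le\frac1{20},\qquad
 \sum_iJ_i^\top J_i\preceq C_1n\ell\hM,\qquad \|X\|_F\le n^2,
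\end{equation}
where the constant $C_1$ is fixed in Step 3. In this region
$\frac n4I\preceq H\preceq2nI$, $0\preceq P\preceq I$ and
$\mu\preceq4C_1\ell\hM$.

Define a linear map on symmetric matrices by
\[
 \cT(K)=\tfrac1n\big(\mu K+K\mu-\tr_n(P\bK P)\big).
\]
Since $\pm\tr_n(P\bK P)\preceq\|K\|\mu$, one has
$\|\cT(K)\|\le3\|K\|\|\mu\|/n$ and $\|\cT(K)\|_F\le3\|K\|\|\mu\|_F/n$. The
hypothesis on $n$ gives $\|\mu\|\le n/100$. Therefore the equation
\begin{equation}\label{eq:K}
 K=I+2Y+\cT(K)
\end{equation}
has a unique solution. It is smooth in the state and satisfies
$\|K-I\|\le1/2$.

Let $\omega$ be a standard Brownian motion in $\R^{n\times(k-d)}$. Starting
from $X_0=0$ and $Z_0=0$, solve
\begin{equation}\label{eq:sde}
 dX=\Lambda\,d\omega,\quad \Lambda=(I-P)\bK^{1/2},\qquad
 dZ=-\frac1{1-t}\sum_i\big(H^{-1}J^*\bK^{1/2}d\omega\big)_i\,c_i .
\end{equation}
Let $\zeta$ be the minimum of $\tau$ and the exit time from \eqref{eq:good}.
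After time $\zeta$, freeze $X$ and $Z$ and put $\Lambda=0$. The covariance of
$dX$ is at most $2I\,dt$. Before time $\zeta$, equations \eqref{eq:K} and
\eqref{eq:sde} give
\[
 dX^\top dX=n(I+2Y)\,dt,\qquad
 \langle J_i,dX\rangle=-\tfrac n2(1-t)^2\langle c_i,dZ\rangle .
\]
The second identity uses $J^*(I-P)=\frac n2(1-t)\Sigma H^{-1}J^*$. By It\^o's
formula, for $t\le\zeta$,
\begin{gather}
 \langle U_0b_i,X_t\rangle+\tfrac12\big\langle c_i,\,
 X_t^\top X_t-ntI+n(1-t)^2Z_t\big\rangle=0,\label{eq:invariant}\\
 d(\Gamma-\bar\Gamma)_{ij}=\langle J_i,dX\,c_j\rangle
 +\langle J_j,dX\,c_i\rangle+2n\tr(c_iYc_j)\,dt .\label{eq:dGamma}
\end{gather}
Also, with $\Omega=H^{-1}J^*\bK JH^{-1}\preceq(8/n)I$,
\begin{equation}\label{eq:dZ}
 (dZ)^2=\frac{dt}{(1-t)^2}\sum_{i,j}\Omega_{ij}c_ic_j
 \preceq\frac{16\hM\,dt}{n(1-t)^2}.
\end{equation}

\paragraph{Step 3: the martingale is rarely stopped}
We show that $\mathbb P(\zeta<\tau)\le n^{-1000}$. Each bound below comes from
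Proposition~\ref{prop:tools}(c). It holds for all $t\le\zeta$ outside an event
of probability $n^{-1001}$.

Let $N$ be the vertical stack of the matrices $Xc_i\hM^{-1/2}$. Then
$dN^\top dN\preceq4nI\,dt$, and
$dN\,dN^\top\preceq2[\tr(c_i\hM^{-1}c_j)]_{ij}\otimes I_n\,dt\preceq2I\,dt$.
Hence $\|N\|^2\le Cn\ell$, with $C$ independent of $C_1$. Since
$\sum_iJ_i^\top J_i\preceq(4n+2\|N\|^2)\hM$, we can fix $C_1$ so that the third
inequality in \eqref{eq:good} is strict. Every entry of $X$ is at most
$C\sqrt\ell$ in absolute value, so the fourth is strict too.

Next let $N_t=\int_0^t(1-s)\,dZ_s$. By \eqref{eq:dZ},
$\|N_t\|\le C\sqrt{\lambda\ell/n}$. Integration by parts gives
$Y_t=N_t-(1-t)\int_0^t(1-s)^{-2}N_s\,ds$. Thus
$\|Y_t\|\le2\sup_s\|N_s\|<1/20$.

Finally let $dN_{ij}=\langle J_i,dX\,c_j\rangle$. For a unit vector $a\in\R^m$,
put $J_a=\sum a_iJ_i$ and $c_a=\sum a_ic_i$. Then
\[
 |dN^\top a|^2\le2\sum_j\|J_ac_j\|_F^2\,dt\le Cn\lambda\,dt,\qquad
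 |dN\,a|^2\le2\sum_i\|J_ic_a\|_F^2\,dt\le Cn\ell\lambda\,dt .
\]
By \eqref{eq:dGamma},
$\|\Gamma-\bar\Gamma\|\le C\ell\sqrt{n\lambda}+n/10<n/4$. All four
inequalities are strict at time $\zeta$, so $\zeta=\tau$.

\paragraph{Step 4: the energy}
We prove that
\begin{equation}\label{eq:energy}
 \mathcal E:=\frac12\,\E\int_0^\tau\frac{\|\Lambda-I\|_F^2}{1-t}\,dt
 \le\frac12\sum_{i=1}^m\ln\frac{2-s_i}{2\eta}+\frac{C\ell^3\Theta}{n}.
\end{equation}
Quantities defined only in the region \eqref{eq:good} are set to zero after
time $\zeta$. Every random variable averaged in this step is bounded by
$n^{200}$. So the event $\{\zeta<\tau\}$ changes each expectation by
$O(n^{-800})$, and we omit these terms.

Write $\Lambda-I=-P+(I-P)(\bK^{1/2}-I)$ and expand. The terms linear in
$\bK^{1/2}-I$ cancel in the sum
\[
 \|\Lambda-I\|_F^2+\tr\big((P-P^2)\bK\big)
 =\tr P+\tr\big((I-P)(\bK^{1/2}-I)^2\big)
 \le\tr P+n\|K^{1/2}-I\|_F^2 .
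\]
Since $P-P^2=\frac n2(1-t)JH^{-1}\Sigma H^{-1}J^*$, It\^o's isometry and
integration by parts give
\[
 \E\int_0^\tau\frac{\tr((P-P^2)\bK)}{1-t}\,dt
 =\frac n2\int_0^\tau(1-t)^2\,d\,\E\|Z_t\|_F^2
 \ge n\int_0^\tau\frac{\E\|Y_t\|_F^2}{1-t}\,dt .
\]
Therefore
\[
 2\mathcal E\le\int_0^\tau\frac{\E\tr P+\E R}{1-t}\,dt,\qquad
 R=n\|K^{1/2}-I\|_F^2-n\|Y\|_F^2 .
\]
The function $\tr P=m-\frac n2(1-t)\tr(\Sigma H^{-1})$ is concave in $\Gamma$.
Since $\E Y=0$, equation \eqref{eq:dGamma} gives $\E\Gamma=\bar\Gamma$. Hence
\[
 \int_0^\tau\frac{\E\tr P}{1-t}\,dt
 \le\sum_i\int_\eta^1\frac{1-s_ix}{x(1-s_ix/2)}\,dx
 \le\sum_i\ln\frac{2-s_i}{2\eta}+m\eta .
\]
As $\int_0^\tau dt/(1-t)=20\ell$, it now suffices to show that
$\E R\le C\ell^2\Theta/n$ for each $t$.

For $|x|\le1/2$ one has $(\sqrt{1+x}-1)^2\le x^2/4-x^3/8+Cx^4$. Apply this to
the eigenvalues of $K-I=2Y+\cT(K)$, and use $\|\cT(K)\|_F\le C\|\mu\|_F/n$.
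This gives
\[
 R\le n\langle Y,\cT(K)\rangle-n\tr Y^3+C\big(n\tr Y^4+\|\mu\|_F^2/n\big).
\]
By Cauchy--Schwarz,
\[
 n|\langle Y,\cT(K-I)\rangle|
 \le3\sqrt{\tr(\mu Y^2)\tr(\mu(K-I)^2)}
 \le C\|\mu\|_F\big(\|Y^2\|_F+\|\mu\|_F/n\big).
\]
Moreover $\|\mu\|_F^2\le C\ell^2\Theta$, and $n\cT(I)=\tr_n(J\Xi J^*)$ with
$\Xi=2H^{-1}-H^{-1}\Gamma H^{-1}$. Thus
\begin{equation}\label{eq:R}
 R\le\langle\Xi,J^*\bY J\rangle-n\tr Y^3+Cn\tr Y^4+C\ell^2\Theta/n .
\end{equation}

We collect some moment bounds. By \eqref{eq:dZ},
$\E Z_t^2\preceq16\hM/(n(1-t))$. The drift of $\tr Z^4$ is at most
$6\tr(Z^2(dZ)^2)$. It follows that
\begin{equation}\label{eq:moments}
 \E\tr(Y^2\hM)\le C\Theta/n,\qquad \E\tr Y^4\le C\Theta/n^2 .
\end{equation}
This bounds the third term of \eqref{eq:R}. For any symmetric $T$, Bessel's
inequality and \eqref{eq:good} give
\begin{equation}\label{eq:bessel}
 \sum_{i,j}\tr(c_iTc_j)^2\le2\tr(T^2\hM),\qquad
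 \|J^*\mathbf TJ\|_F^2\le Cn^2\ell\tr(T^2\hM).
\end{equation}
Also $\sum_{i,j}\|J_ic_j\|_F^2\le Cn\ell\Theta$, and
$\tr(\cT(K)^2\hM)\le C\lambda\ell^2\Theta/n^2\le C\Theta/n$. Together with
\eqref{eq:dGamma}, these bounds yield
\begin{equation}\label{eq:fluct}
 \E\|\Gamma-\bar\Gamma\|_F^2+\E\|J^*\bY J\|_F^2+\E\|J^*(\bK-I)J\|_F^2
 \le Cn\ell\Theta .
\end{equation}

Consider the first term of \eqref{eq:R}. One has
$\|\Xi-\bar\Xi\|_F\le Cn^{-2}\|\Gamma-\bar\Gamma\|_F$. By \eqref{eq:fluct},
replacing $\Xi$ with $\bar\Xi$ changes the expectation by at most
$C\ell\Theta/n$. Keep $\bar\Xi=\bar\Xi_t$ fixed, and note that
$\|\bar\Xi\|\le C/n$. What remains is $\E\langle Y_t,\Psi_t\rangle$, where
$\Psi_s=\sum_{i,j}\bar\Xi_{ij}J_i(s)^\top J_j(s)$. By It\^o's formula,
$\Psi_t$ is the sum of three parts.
\begin{itemize}
\item A deterministic matrix. It contributes nothing, since $\E Y_t=0$.
\item The martingale $\int_0^t\sum_{i,j}\bar\Xi_{ij}J_i^\top dX\,c_j$ plus its
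transpose. Its mean squared norm is at most
$C\,\E\int_0^t\tr(\bar\Xi\Gamma_s\bar\Xi\Sigma)\,ds\le Cm/n$. Since
$\E\|Y_t\|_F^2\le C\Theta/n$, it contributes at most $C\Theta/n$.
\item The integral $2n\int_0^t\sum_{i,j}\bar\Xi_{ij}c_iY_sc_j\,ds$. It
contributes at most
$C\int_0^t\E\sqrt{\tr(Y_t^2\hM)\tr(Y_s^2\hM)}\,ds\le C\Theta/n$.
\end{itemize}

For the second term of \eqref{eq:R}, put
$\Omega'=\Omega-\bar H^{-1}\bar\Gamma\bar H^{-1}$. By \eqref{eq:fluct},
$\E\|\Omega'\|_F^2\le C\ell\Theta/n^3$. Using $\E Z_s=0$, then
\eqref{eq:bessel}, we get
\[
 |\E\tr Z_t^3|
 =3\Big|\int_0^t\E\sum_{i,j}\Omega'_{ij}\tr(Z_sc_ic_j)\,\frac{ds}{(1-s)^2}\Big|
 \le\frac{C\sqrt\ell\,\Theta}{n^2(1-t)^{3/2}} .
\]
So $n|\E\tr Y_t^3|\le C\sqrt\ell\,\Theta/n$. This proves \eqref{eq:energy}.

\paragraph{Step 5: from energy to density}
Let $h=\gamma_\eta*\nu$, so that $\int\gamma_1\,d\nu=\E h(\omega_\tau)$. Put
$u_t=\int_0^t(1-s)^{-1}(\Lambda_s-I)\,d\omega_s$. The stochastic Fubini theorem
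and It\^o's isometry give
\begin{equation}\label{eq:drift}
 \omega_\tau+\int_0^\tau u_t\,dt=X_\tau-\eta u_\tau,\qquad
 \frac12\,\E\int_0^\tau\|u_t\|_F^2\,dt+\frac\eta2\,\E\|u_\tau\|_F^2=\mathcal E .
\end{equation}
Each entry of $u_\tau$ has quadratic variation at most $C/\eta$. Thus, with
probability at least $1-2n^{-1000}$, one has $\zeta=\tau$ and
$\|\eta u_\tau\|_F\le n^2\sqrt\eta$. We bound $h(X_\tau-\eta u_\tau)$ on this
event.

By \eqref{eq:invariant} and \eqref{eq:good}, $|F_U(X_\tau)-y|\le n^3\eta$. Write
\[
 F_U(X_\tau+z)=F_U(X_\tau)+\tilde J^*z+q(z),
\]
where $\tilde J$ is $J$ with $U$ in place of $U_0$. Here
$|q(z)|\le\frac12\|z\|_F^2$ and $\|Dq(z)\|\le\|z\|_F$. The matrix
$\tilde\Gamma=\tilde J^*\tilde J$ is within $n\eta$ of $\Gamma_\tau$, so
$\tilde\Gamma\succeq I$. Let $\delta=2n^2\sqrt\eta$, and let
$w\in\ker\tilde J^*$ satisfy $\|w\|_F\le\delta$. The contraction principle
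gives a unique $v=v(w)$ in the range of $\tilde J$ with $\|v\|_F\le n^5\eta$ and
$F_U(X_\tau+w+v)=y$. On this graph,
\[
 d\nu=\frac{dw}{|\det D_vF_U|}
 \ge(1+2\delta)^{-m}(\det\tilde\Gamma)^{-1/2}\,dw .
\]
Dropping $v$ from $\gamma_\eta(w+v+\eta u_\tau)$ changes its logarithm by at
most $3\delta n^5=6n^{-3}$. The ball $\|w\|_F\le\delta$ contains all but a
fraction $n^{-3}$ of the resulting Gaussian integral in $w$. Therefore
\[
 \ln h(X_\tau-\eta u_\tau)\ge-\frac m2\ln(2\pi\eta)
 -\frac12\ln\det\Gamma_\tau-\frac\eta2\|u_\tau\|_F^2-\frac Cn .
\]
Here $\ln\det\Gamma_\tau\le m\ln n+\tr\Gamma_\tau/n-m$, and
$\E\tr\Gamma_\tau\le nm+n^{-1}$.

Apply the Gibbs variational inequality to $\ln(h+e^{-n^3})$, which is at least
$-n^3$ on the exceptional event. By Proposition~\ref{prop:tools}(b) and
\eqref{eq:drift},
\[
 \ln\Big(\int\gamma_1\,d\nu+e^{-n^3}\Big)
 \ge-\frac m2\ln(2\pi n\eta)-\mathcal E-\frac Cn .
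\]
By \eqref{eq:energy}, the right side is at least the right side of
\eqref{eq:claim}. The latter exceeds $-Cn^2\ell$, so the term $e^{-n^3}$ can be
absorbed in the error. This proves \eqref{eq:claim}. \qed

\subsection{Proof of Proposition~\ref{prop:geometry}}

Let $\xi_j$ be the eigenvalues of $S\circ S$, with orthonormal eigenvectors
$a^j$. Since $\sum_j\xi_j=k$,
\[
 g=\sum_j(\xi_j-1-\ln\xi_j).
\]
Each summand is nonnegative and at least $\xi_j/2-1$. It is at least $1/6$ when
$\xi_j<1/2$. The matrices $B_j=\xi_j^{-1/2}\sum_ia^j_iv_iv_i^\top$ form an
orthonormal basis of $\cL$, and $\sum_j\xi_jB_j^2=\sum_iv_iv_i^\top=S$.
Separating the indices with $\xi_j<1/2$ gives
\begin{equation}\label{eq:split}
 M\preceq2S+M',\qquad M'\succeq0,\qquad \tr M'\le\min(k,6g).
\end{equation}
Also $\|S\|_F^2=\one^\top(S\circ S)\one\le k\max_j\xi_j\le2k(1+g)$. The first
claim follows.

For the second claim, put $\lambda=\sqrt k\,\ell$ and start from $V=\{0\}$.
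While some unit vector $u\perp V$ satisfies $u^\top M(\cL_V)u>\lambda$, add $u$
to $V$. Let $\Pi$ be the projection onto $V$. The matrix $M(\cL_V)$ increases
with $V$. So at every stage the dimension $d$ satisfies
\[
 d\lambda\le\tr(\Pi M(\cL_V))\le\tr(\Pi M)+\frac{d(d+1)}2\le k+\frac{d(d+1)}2 .
\]
This fails for $d=\lceil\sqrt k\rceil$. Hence the process stops with
$d\le\sqrt k$ and $\|\hM_V\|\le1+\lambda$. At that point
$\tr(\Pi M)\ge d\lambda/2$, and in particular $d\le2k/\lambda$.

By \eqref{eq:split}, either $g\ge d\lambda/24$ or
$\sum_i|\Pi v_i|^2=\tr(\Pi S)\ge d\lambda/8$. In the first case
$g\ge d^2\lambda^2/(48k)=d^2\ell^2/48$. In the second case, consider the Gram
matrix of the matrices $\Pi v_iv_i^\top\Pi$. It is dominated by $S\circ S$ and
has rank at most $d^2$. Its trace is
$\sum_i|\Pi v_i|^4\ge d^2\lambda^2/(64k)$. So the $d^2$ largest $\xi_j$ sum to
at least $d^2\ell^2/64$. This gives $g\ge d^2\ell^2/128-d^2\ge cd^2\ell^2$.
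\qed

\subsection{Proof of Proposition~\ref{prop:small}}

Put $\alpha=n/2$, $E=S-I$ and $\kappa=\sum_{i,j}E_{ij}^4=\sum_j(\xi_j-1)^2$. If
$g_0$ is small, then $\frac32g\le\kappa\le3g$ and all $\xi_j$ lie in $[1/2,2]$.
It suffices to show that $\rho(S)\ge1+\kappa/5$, and we may assume $\kappa>0$.

\paragraph{The leading term}
Let $\pi_0$ be the complex measure on $\R$ proportional to
$e^{\ii\alpha t}(1+\ii t)^{-\alpha}dt$, with total mass one. Let
$\pi=\pi_0^{\otimes k}$. Fourier inversion for the gamma distribution gives
$\int(1+\ii t)^{-j}d\pi_0=\alpha^j\Gamma(\alpha)/\Gamma(\alpha+j)$. By
Stirling's formula $|\pi_0|(\R)=1+O(1/n)$, so $|\pi|(\R^k)\le C$. For
$t\in\R^k$, let $D=\diag(D_i)$ with $D_i=\ii t_i/(1+\ii t_i)$. Since
$I+\ii\diag(t)S=(I+\ii\diag(t))(I+DE)$, Fourier inversion gives
\begin{equation}\label{eq:fourier}
 \rho(S)=\int\det(I+DE)^{-\alpha}\,d\pi,\qquad
 \int D_i\,d\pi=0,\qquad \int D_i^2\,d\pi=-\frac1{\alpha+1}.
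\end{equation}
The branch is the one continuous from $t=0$, and absolute convergence is shown
below.

Let $p_4(t)$ be the Taylor polynomial of degree four of
$z\mapsto\det(I+zDE)^{-\alpha}$, evaluated at $z=1$. Because $E$ has zero
diagonal,
\[
 p_4=1+\frac\alpha2\tr(DE)^2-\frac\alpha3\tr(DE)^3+\frac\alpha4\tr(DE)^4
 +\frac{\alpha^2}8\big(\tr(DE)^2\big)^2 .
\]
The only nonconstant monomials that survive integration are $D_i^2D_j^2$. Hence
\begin{equation}\label{eq:p4}
 \int p_4\,d\pi=1+\frac{\alpha\kappa}{4(\alpha+1)} .
\end{equation}
Note also that $|D_i|\le1$, $\|E\|_F^2\le k\sqrt\kappa$ and $|p_4|\le Cn^4$.

Suppose first that $\kappa\le n^{-50}$. For $|z|\le1/(n\|E\|_F)$, the function
$\det(I+zDE)^{-\alpha}$ is analytic and bounded by $2$, uniformly in $t$. By
Cauchy's estimate, $\rho(S)$ differs from \eqref{eq:p4} by
$O(n^{8}\kappa^{5/4})=O(\kappa/n)$, which is enough. From now on
$\kappa>n^{-50}$.

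\paragraph{A bound on a cube}
Let $\mathcal Q=[-\theta,\theta]^k$, where $\theta^2=C_2\ell/n$ and $C_2$ is a
large constant. The hypothesis on $n$ gives $k\theta^2\le1/16$. We show that,
for a small absolute constant $\kappa_0$,
\begin{equation}\label{eq:cube}
 \int_{\mathcal Q}|\det(I+zDE)|^{-\alpha}\,d|\pi|\le C
 \qquad\text{for all complex $z$ with }|z|^4\kappa\le\kappa_0 .
\end{equation}
Write $E'=zE$ and $\epsilon_i=\sum_j|E'_{ij}|^2$. Then
$\sum_i\epsilon_i^2\le k\kappa_0$, $\|E'\|_F^2\le k$, and $\|DE'\|_F\le1/4$ on
$\mathcal Q$. Let $\E$ refer to the normalized restriction of $|\pi|$ to
$\mathcal Q$. This product measure satisfies Proposition~\ref{prop:tools}(d)
with $a=\alpha/2$. Both $|\E D_i|$ and $\E|D_i|^2$ are at most $C/n$. So any
linear map $\mathcal A$ of the vector $(D_i)$ satisfies
$\E|\mathcal AD|^2\le C\|\mathcal A\|_F^2/n$.

Put $\Phi=-\alpha\ln|\det(I+DE')|$. For $j=2,3$ one has
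$\E\tr(DE')^j=(\E D_1)^j\tr E'^j$. The higher terms of the logarithm are
bounded by $C\|DE'DE'\|_F^2$. Thus
\[
 \E\Phi\le Ck/n+Cn\theta^2\,\E\|E'DE'\|_F^2
 \le C+C\theta^2\sum_i\epsilon_i^2\le C .
\]
The identity $E'(I+DE')^{-1}=E'-E'DE'+E'DE'(I+DE')^{-1}DE'$ gives
\[
 |\partial_{t_i}\Phi|\le\alpha\Big(|(E'DE')_{ii}|
 +2\theta\sqrt{\epsilon_i}\,|e_i^\top E'DE'|\Big).
\]
Hence $|\nabla\Phi|\le Cn|\mathcal AD|$ for a linear map with
\[
 \|\mathcal A\|_F^2=\sum_{i,j}|E'_{ij}|^4
 +\theta^2\sum_{i,j}\epsilon_i|E'_{ij}|^2\epsilon_j
 \le\kappa_0+\theta^2k\kappa_0^{3/2}\le2\kappa_0 .
\]
The function $t\mapsto|\mathcal AD|$ is $\sqrt{2\kappa_0}$-Lipschitz and has
mean at most $C\sqrt{\kappa_0/n}$. For small $\kappa_0$, the two inequalities
of Proposition~\ref{prop:tools}(d) give
$\E e^{\Phi-\E\Phi}\le\E e^{Cn|\mathcal AD|^2}\le C$. This proves
\eqref{eq:cube}. For $g_0$ small, Cauchy's estimate now yields
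\begin{equation}\label{eq:cauchy}
 \Big|\int_{\mathcal Q}\big(\det(I+DE)^{-\alpha}-p_4\big)\,d\pi\Big|
 \le C\kappa^{5/4}.
\end{equation}

\paragraph{The tails}
Up to a constant factor that is at most $n^k$, the measure
$|\det(I+DE)|^{-\alpha}d|\pi|$ equals $e^{-\Psi(t)}dt$, where
\[
 \Psi(t)=\frac\alpha2\tr\ln(I+T^2),\qquad T=\sum_it_iv_iv_i^\top,\qquad
 \tfrac12|t|^2\le\|T\|_F^2\le2|t|^2 .
\]
Since $e^{-\Psi}\le(1+|t|^2/2)^{-\alpha/2}$, the region $|t|>1/4$ has mass at
most $e^{-cn+Ck\ell}\le n^{-100}$. On the ball $|t|\le1/4$, the function $\Psi$
is even and $\nabla^2\Psi\succeq\frac\alpha4I$. Indeed, $\ln(1+x^2)-x^2/2$ is
convex for $x^2\le1/8$, and traces of convex functions are convex. By
Proposition~\ref{prop:tools}(d), for large $C_2$ the part of the ball outside
$\mathcal Q$ has at most $n^{-100}$ times the mass of $\mathcal Q$. The latter
is bounded by \eqref{eq:cube}. The same argument with $S=I$ gives
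$|\pi|(\mathcal Q^c)\le Cn^{-100}$. Combining these bounds with
\eqref{eq:fourier}, \eqref{eq:p4} and \eqref{eq:cauchy}, we obtain
\[
 \rho(S)=1+\frac{\alpha\kappa}{4(\alpha+1)}+O(\kappa^{5/4})+O(n^{-96}).
\]
This is at least $1+\kappa/5$ when $g_0$ is small and $n$ is large. \qed

\section{The deficit and its dual}\label{sec:deficit}

Adding an uncoupled site changes neither $Q_n(\beta)$ nor $q^\star_\beta$, so
$\Delta(n,k)$ is nondecreasing in $k$. Both examples below use
$k_0=r(r+1)/2\le k$ unit vectors $v_i\in\R^r$ such that the matrices
$v_iv_i^\top$ form a basis of $\Sym(\R^r)$. We write $S_0$ for the Gram matrix
of the $v_i$, and $S_\varepsilon=(1-\varepsilon)S_0+\varepsilon I$.

\subsection{Proof of Theorem~\ref{thm:deficit}}

Parts (ii) and (iv) follow from Theorem~\ref{thm:lower}.

\paragraph{Part (i)}
Let $n<r_k$. Take $r=n+1$ and any vectors as above. Let $-A$ be the orthogonal
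projection onto $\ker S_0$. Every correlation matrix $S$ has $\tr(AS)\le0$.
Equality forces $S_{ij}=v_i^\top Tv_j$ for a symmetric $T$, and the unit
diagonal then forces $T=I$. Since $S_0$ has rank $n+1$, compactness gives
$\tr(AX^\top X)\le-a<0$ for all configurations. Hence $Q_n(\beta)\le-a\beta n$.
Testing \eqref{eq:sdp} with $S_{1/\beta}$ gives
$q^\star_\beta\ge-k_0-\frac{k_0}2\ln\beta$ for $\beta\ge1$. So
$\Delta(n,k)=\infty$.

Now let $n\ge2r_k$, and let $B=(B_1,\dots,B_k)$ be any orthonormal family in
$\Sym(\R^k)$. By Proposition~\ref{prop:tools}(a), the map
$G\mapsto(\langle B_i,G^\top G\rangle)_i$ on $\R^{r_k\times k}$ has the same
image as the positive semidefinite cone. That image has nonempty interior, so
by Sard's theorem the map has a regular point $G_0$. Rescale it so that
$G_0^\top G_0\preceq I$. Proposition~\ref{prop:tools}(a) also gives
$G_1\in\R^{r_k\times k}$ with
$\langle B_i,G_1^\top G_1\rangle=\langle B_i,I-G_0^\top G_0\rangle$ for all $i$.

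Stack $G_0$, $G_1$ and $n-2r_k$ zero rows, and multiply by $\sqrt n$. The result
is a regular solution of the equations $\langle B_i,G^\top G-nI\rangle=0$. By
the implicit function theorem, the density of
$(\langle B'_i,W-nI\rangle)_i$ near $0$ has a positive lower bound, uniformly
for $B'$ near $B$. Orthonormal families form a compact set, so
$\inf_S\varphi_S(0)>0$. By \eqref{eq:identity}, $\Delta(n,k)<\infty$.

\paragraph{Part (iii)}
The Wishart density at its mean is smaller than the Gaussian prediction by a
factor of about $e^{-r^3/12n}$. This is the scale of the known transition from
Wishart to Gaussian matrices \cite{BDER}. We choose the vectors so that the
factor $e^{g/2}$ in \eqref{eq:identity} cannot compensate.

Let $r$ be the largest power of $4$ with $r(r+1)/2\le k$. Then
$\sqrt{k/10}\le r\le\sqrt{2k}$, and $k$ is large whenever the range in (iii) is
nonempty. There are $r/2+1$ orthonormal bases of $\R^r$ such that vectors from
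different bases have squared inner product $1/r$ \cite{CS,CCKS}. Take all
vectors of the first basis and $r-1$ vectors of each other basis. This gives
exactly $k_0$ vectors.

In the first basis, the first $r$ matrices $vv^\top$ are an orthonormal basis of
the diagonal matrices. For every other vector, the component of $vv^\top$
orthogonal to them is $vv^\top-I/r$. These components are orthogonal for
different bases. Within one basis their Gram matrix is
$I_{r-1}-\one\one^\top/r$, which has determinant $1/r$. Hence
\[
 \det(S_0\circ S_0)=r^{-r/2},\qquad f_{S_0}(n\one)=r^{r/4}w_r ,
\]
where $f_{S_0}$ is the density of $(|Gv_i|^2)_i$ for a Gaussian
$G\in\R^{n\times r}$.

Next, $f_{S_\varepsilon}(n\one)\to f_{S_0}(n\one)$ as $\varepsilon\to0$. To see
this, note that the characteristic function of $f_S$ has modulus
$\det(I+4(S^{1/2}\diag(t)S^{1/2})^2)^{-n/4}$. For $\varepsilon\le1/2$, the
matrix $(S_0/2)^{1/2}$ is a contraction times $S_\varepsilon^{1/2}$. Comparing
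singular values bounds the modulus for $S_\varepsilon$ by $\det(I+T^2)^{-n/4}$,
where $T=\sum_it_iv_iv_i^\top$. In eigenvalue coordinates, this function is
seen to be integrable on $\Sym(\R^r)$ when $n>2r$. Dominated convergence in the
inversion formula proves the limit.

Finally, $(n-j-1)\ln(1-j/n)+j\ge j^2/(2n)$ for $0\le j<n$. By
Proposition~\ref{prop:identity} and \eqref{eq:wishart},
\[
 \Delta(n,k)\ge-\lim_{\varepsilon\to0}\ln\rho(S_\varepsilon)
 \ge\frac{(r-1)^3}{12n}-\frac{k_0}{6n}-\frac r4\ln r .
\]
The right side is at least $ck^{3/2}/n$ when $n\le ck/\ln k$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}

Set $\beta=1$, and regard $Q_n$ as a function of the symmetric matrix $A$ with
zero diagonal. Let $\psi(A)=n\tr(AS)-Q_n(A)$. By the definition of the deficit,
every positive definite correlation matrix $S'$ satisfies
\[
 \psi(A)\le n\tr\big(A(S-S')\big)-\tfrac n2\ln\det S'+\Delta(n,k).
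\]
Take $S'=S+\varepsilon A/\|A\|_F$ for a small fixed $\varepsilon$. This shows
that $\psi(A)\to-\infty$ as $A\to\infty$, so $\psi$ has a maximizer. At the
maximizer, $\nabla\psi=0$ says that $\E_p[X^\top X]=S$, and then
$\psi(A)=\mathrm{KL}(p\,\|\,\sigma)$. The choice $S'=S$ gives the stated bound.

Conversely, suppose that such measures exist for all $S$ with a constant
$\Delta'$. Insert the measure for $S^\star_\beta$ in the Gibbs variational
inequality. This gives $Q_n(\beta)\ge nq^\star_\beta-\Delta'$, so
$\Delta'\ge\Delta(n,k)$. \qed

\section{Discussion}\label{sec:discussion}

We have compared the free energy of the $n$-vector model with the regularized
SDP, uniformly in the interaction and the temperature. Up to logarithms, the
spin dimension that recovers the ground state energy also recovers at least the
predicted entropy, with a loss of $\sqrt k/n$ per site. An exact inequality
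needs a nearly linear dimension.

Three gaps remain. We have not decided whether $\Delta(n,k)$ is finite for
$r_k\le n<2r_k$. We do not know whether the logarithms in
Theorem~\ref{thm:deficit}(ii) can be removed. Finally, the dimension beyond
which the deficit vanishes is located only between $ck/\ln k$ and $Ck\ln^3k$.
It would be interesting to know whether it is asymptotic to a constant multiple
of $k$, and whether nearly equiangular systems of lines determine that
constant.

\end{document}
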